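# Budgeted Unknown Worker Recruitment under Monotone Fusion of Graded Reports: The Optimal Ratio Is the Correlation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—When several crowdsensing workers cover one task, the platform can fuse their reports. The resulting quality need not be submodular, and greedy recruitment can then fail. We determine how well a polynomial-time platform can recruit in the model of Gao et al., which has option menus, exactly $K$ workers per round, a budget, unknown qualities and costs, and minimum selection fractions. We allow any fixed, bounded, monotone, efficiently computable fusion rule on finitely many quality grades in which a single report has positive value. Let $\gamma$ be its correlation gap for the permitted quality distributions. For every fixed $\epsilon\in(0,\gamma)$, we give a polynomial-time policy that is fair in expectation in every round. When costs are bounded away from zero, its $(\gamma-\epsilon)$-approximation regret under budget $B$ is $\tilde O(\sqrt B)$. Conversely, for rational distributions and menus of sufficiently large constant size, the ratio $\gamma+\epsilon$ is NP-hard. We also prove that Bayes-optimal fusion of independent binary votes with symmetric errors has $\gamma\ge 1-1/e$, although it is not submodular. Equality holds when error-free workers are permitted.

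**Index Terms**—Heterogeneous crowdsensing, worker recruitment, data fusion, correlation gap, hardness of approximation, fairness.

## 1 Introduction

A mobile crowdsensing platform spends a requester's budget on workers who sense different, overlapping sets of locations. Gao et al. [1] study this problem when the workers' qualities must be learned. Each worker offers a menu of task sets, the platform hires $K$ workers per round, and each task is credited with its best report. They leave rules that combine several reports to future work.

Combining reports changes the optimization problem. Suppose that every worker answers a yes-or-no question correctly with probability $(1+q)/2$. A second vote does not improve the decision, but a third does. Now take $K$ such workers who cover one important task, and $K-1$ others who each cover a separate task of negligible weight, all at equal cost. Greedy recruitment hires one worker from the first group and then the whole second group. Its quality, measured as the probability of a right answer minus that of a wrong one, is $q$. Hiring the first group gives quality close to $1$ when $K$ is large.

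Bandit algorithms for general rewards [2], [3] do not resolve this difficulty, because they assume an approximation oracle. Tight ratios are known for concave functions of the number of reports [4]–[7]. Those results do not cover voting, confirmation requirements, or workers with different quality distributions.

We show that one number governs all these cases. Take a random set of workers on a single task, and make their appearances independent while preserving each worker's probability of appearing. The *correlation gap* $\gamma$ is the smallest fraction of the expected quality that can survive this operation. For the admissible rules of Definition 1, our contributions are the following.

- **An algorithm for every admissible rule.** For each fixed $\epsilon\in(0,\gamma)$, a polynomial-time policy attains the ratio $\gamma-\epsilon$ with square-root regret. It hires exactly $K$ workers per round and meets every selection fraction in expectation (Theorems 1 and 2). It does not need to know $\gamma$.
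- **A matching impossibility result.** With rational quality distributions and sufficiently large constant menus, the ratio $\gamma+\epsilon$ is NP-hard, even when all parameters are known (Theorem 3).
- **A sharp inequality for optimal voting.** For independent binary votes with symmetric errors, the Bayes-optimal rule has $\gamma\ge1-1/e$, and this constant is best possible (Theorem 4). Its worst-case ratio therefore equals that of keeping only the best report.

The degree of the polynomial running time depends on $\epsilon$ and on the rule, and it is large. These results classify what is computable in polynomial time, and we make no claim of practical speed.

Section 2 defines the problem. Section 3 selects one team, and Section 4 adds learning, the budget and fairness. Section 5 proves optimality, and Section 6 evaluates $\gamma$ for three rules. Sections 7 and 8 discuss earlier work and open questions.

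## 2 System Model & Problem

### 2.1 System Overview

In each round, the platform selects $K$ workers and one menu option for each, and then learns their costs. If these exceed the remaining budget, the round is cancelled and the process ends. Otherwise, the workers perform their tasks. The platform measures the quality grade of each report and fuses the reports on each task.

### 2.2 Model

There are $N\ge K$ workers and $M$ tasks, with task weights $w_j\ge0$ summing to one. Option $(i,l)$, for $1\le l\le L$, lets worker $i$ perform a nonempty task set $\mathcal M_{il}$. A *team* $S$ consists of $K$ options of distinct workers. We write $i\in S$ when worker $i$ belongs to it, and $A_j(S)$ for the workers that cover task $j$.

In round $t$, option $(i,l)$ costs $\chi_i^tf(|\mathcal M_{il}|)\in[c_{\min},1]$. The function $f\le1$ and the bound $c_{\min}>0$ are known. The parameters $\chi_i^t\in(0,1]$ are i.i.d. over rounds with an unknown mean. Let $c_{il}$ be the mean cost of an option, and $c(S)$ that of a team.

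Each report of worker $i$ has a grade in $\{1,\dots,m\}$ drawn from an unknown distribution $p_i$. All grades and cost parameters are independent. The $p_i$ belong to a nonempty class $\mathcal T$, which may contain all distributions. A *fusion rule* $\Phi:\mathbb N^m\to[0,1]$ maps the histogram of the grades on a task to its completion quality.

**Definition 1.** A rule $\Phi$ is *admissible* if:

1. it is nondecreasing in each coordinate;
2. its values are rational and computable in time polynomial in the number of reports;
3. its least value on a single report, $\Phi_{\min}$, is positive.

We fix an admissible rule throughout. For a set $A$ of workers, let $\varphi(A)$ be the expected value of $\Phi$ when each member supplies one report. The expected quality of a team, or of a partial team, is

$$u(S)=\sum_jw_j\,\varphi(A_j(S)).$$

Given the distributions, this can be computed exactly by dynamic programming over at most $(N+1)^m$ histograms.

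**Definition 2.** For a random set $A$, let $A^\perp$ contain each $i$ independently with probability $\mathbb P(i\in A)$. The *correlation gap* is

$$\gamma=\gamma(\Phi,\mathcal T)=\inf\frac{\mathbb E\varphi(A^\perp)}{\mathbb E\varphi(A)}. \tag{1}$$

The infimum ranges over all finite lists of workers with distributions in $\mathcal T$, and all random subsets $A$ with a positive denominator. This is the reciprocal of the convention in [8], so $\gamma\le1$.

### 2.3 Problem

Worker $i$ is promised a selection fraction $\eta_i\in[0,1]$, where $\sum_i\eta_i\le K$. A distribution $\mathcal D$ over teams is *fair* if $\mathbb P_{\mathcal D}(i\in S)\ge\eta_i$ for all $i$. One can be constructed by raising $\eta$ to a vector in $[0,1]^N$ with sum $K$ and decomposing that vector into $K$-subsets. Define

$$\rho^*=\max_{\mathcal D\text{ fair}}\frac{\mathbb E_{\mathcal D}u(S)}{\mathbb E_{\mathcal D}c(S)}\le\frac1{Kc_{\min}}. \tag{2}$$

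Let $\tau$ be the cancelled round, so that $\tau\le T:=\lfloor B/(Kc_{\min})\rfloor+1$. Each team is chosen before its costs are drawn. Hence

$$B\le\mathbb E\sum_{t\le\tau}c(S_t)\le B+K. \tag{3}$$

Consider any policy, even one that knows all distributions, that selects each worker $i$ at least $\eta_i\mathbb E\tau$ times in expectation. Its expected team counts, divided by $\mathbb E\tau$, form a fair distribution. By (3), its expected total quality is at most $\rho^*(B+K)$. We therefore define the $\alpha$-approximation regret as

$$R_\alpha(B)=\alpha\rho^*B-\mathbb E[\text{total completion quality}].$$

Our problem is to find the largest $\alpha$ for which an efficient policy has sublinear regret. Numerical inputs and observations are rational, and their encoding length counts toward the input size.

## 3 Algorithm Design

This section selects one team when options carry prices. Fix a rational $\epsilon\in(0,\gamma)$, and put $\alpha=\gamma-\epsilon$ and $\delta=\epsilon/5$.

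### 3.1 Basic Solution

The input consists of prices $\theta_{il}$ of either sign, estimates $\hat p_i$, and radii $r_i\in[0,1]$. The estimates are *valid* if $\mathrm{TV}(p_i,\hat p_i)\le r_i$ for all $i$, where TV is total variation distance. Let $\hat\varphi$ and $\hat u$ be computed from the estimates. Write $r(S)=\sum_{i\in S}r_i$, and define the score

$$v(S)=\hat u(S)+3r(S).$$

For valid estimates, coupling the grades gives $|\hat\varphi(A)-\varphi(A)|\le\sum_{i\in A}r_i$. Consequently,

$$u(S)+2r(S)\le v(S)\le u(S)+4r(S). \tag{4}$$

**Signatures.** We first reduce the $2^N$ worker sets to polynomially many classes. Put $\zeta=\delta\Phi_{\min}$ and $J=\lceil2mN/\zeta\rceil$. Round each $\hat p_i$ to a distribution $p'_i$ whose entries are multiples of $1/J$, moving it by at most $m/J$ in total variation.

Partition $[0,1]^m$ into $(12m)^m$ cubes of side $1/(12m)$. Choose a constant $d\ge1$ with $(12m)^m2^{-d}\le\zeta/2$. The *signature* of $A$ lists the moments

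$$\sum_{i\in A:\ p'_i\in C}\ \prod_{g=1}^m(p'_{ig})^{n_g}$$

for every cube $C$ and all nonnegative integers with $n_1+\dots+n_m\le d$.

Signatures are additive over workers. They have a constant number of entries, each with at most $NJ^d+1$ possible values. Dynamic programming therefore lists all attainable signatures, with one representative set for each. Let $\tilde\varphi(A)$ be the expected quality, under the $p'_i$, of the representative of $A$.

**Relaxation.** Teams are the integral points of

$$\mathcal X=\Big\{x\ge0:\ z_i:=\sum_lx_{il}\le1,\ \ \sum_iz_i=K\Big\}.$$

Extend $r$ and $\theta$ linearly to $\mathcal X$, put $y_{ij}=\sum_{l:j\in\mathcal M_{il}}x_{il}$, and define

$$U(x)=\sum_jw_j\max\big\{\mathbb E\varphi(A):\ \mathbb P(i\in A)=y_{ij}\text{ for all }i\big\}. \tag{5}$$

On a team, $U$ equals $u$. Since $\varphi$ is monotone, allowing $\mathbb P(i\in A)\le y_{ij}$ would not change the maxima.

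Define $\tilde U$ by using $\tilde\varphi$ in (5). It has a linear programming formulation of polynomial size. Form a layered graph whose nodes in layer $i$ are the signatures of subsets of $\{1,\dots,i\}$. Arcs into layer $i$ either take or skip worker $i$. Paths through the graph correspond to subsets, so unit flows describe random subsets. For task $j$, use a unit flow that places mass $y_{ij}$ on the arcs taking $i$, and reward it by $\tilde\varphi$ in the last layer.

**Rounding.** Independent rounding can be analyzed through (1), but it does not produce exactly $K$ workers. We must repair its size without submodularity and without raising its expected price.

Put $\theta'_{il}=\theta_{il}-2r_i$ and $b_i=\min_l\theta'_{il}$. Renumber the workers so that $b_1\ge\dots\ge b_N$. Let $H=\lceil2\delta^{-2}\ln(2/\delta)\rceil$. For a set $I$ of $\min(H,K)$ workers, define

$$\mathcal X_I=\{x\in\mathcal X:\ z_i=\mathbb I\{i\in I\}\text{ for all }i\le\max I\}.$$

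Every team belongs to some $\mathcal X_I$. Given $x\in\mathcal X_I$, write $Z_k=z_1+\dots+z_k$ and round as follows.

1. Independently for each worker $i$, place option $(i,l)$ in a set $R$ with probability $(1-\delta)x_{il}$. With the remaining probability, place none of its options.
2. Declare an *overflow* if, for some $k$, more than $Z_k$ of the workers $1,\dots,k$ are in $R$. Start from the empty set after an overflow, and from $R$ otherwise.
3. Add absent workers in the order $N,N-1,\dots$, each with an option of price $b_i$, until there are $K$ workers.

### 3.2 Detailed Algorithm

**Algorithm 1: Priced Team Selection**

**Require:** estimates, radii, prices, accuracy $\xi\in(0,1]$, failure probability $\beta$.

1. Build the signature graph and order the workers by $b_i$.
2. For every multiple $a$ of $\delta$ in $[0,1]$, and every $I$ with $\mathcal X_I\ne\emptyset$:
   - find $x\in\mathcal X_I$ maximizing $a\tilde U(x)+r(x)-\theta(x)$;
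   - round $x$ independently $\lceil(5K/\xi)\ln(1/\beta)\rceil$ times.
3. Return the generated team with the largest $v(S)-\theta(S)$.

There are at most $N^H$ sets $I$. For fixed $\Phi$ and $\epsilon$, the running time is thus polynomial in the input size, $1/\xi$ and $\ln(1/\beta)$.

### 3.3 Performance Analysis

Two lemmas control the errors of the signatures and of the rounding. The first is a moment-matching estimate of the kind developed in [9], [10]. Its proof uses an approach to permuted samples found in [11].

**Lemma 1.** For every $A$, we have $|\tilde\varphi(A)-\hat\varphi(A)|\le\zeta$. If the estimates are valid, then for every $x\in\mathcal X$,

$$|\tilde U(x)-U(x)|\le\delta U(x)+r(x). \tag{6}$$

*Proof:* Consider $n\ge1$ distributions $p'_1,\dots,p'_n$ in one cube, with average $\bar p$. Discard the grades with $\bar p_g=0$. The functions $\psi_i(g)=p'_{ig}/\bar p_g-1$ have mean zero in $L^2(\bar p)$, and $\sum_i\psi_i=0$.

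Nonnegative numbers in an interval of length $s$ have variance at most $s$ times their mean. Applying this to each grade gives

$$\sum_i\|\psi_i\|^2\le n/12. \tag{7}$$

Draw one grade from each distribution and permute the grades uniformly. The resulting sequence has the following density relative to $\bar p^{\otimes n}$:

$$1+\sum_{k=1}^nG_k,\qquad G_k(g_1,\dots,g_n)=\binom nk^{-1}\sum_{|V|=k}\Theta_k(g_V).$$

Here $\Theta_k$ is the symmetrization of $\sum_{|W|=k}\bigotimes_{i\in W}\psi_i$. Since the $\psi_i$ have mean zero, terms with different position sets $V$ are orthogonal. Thus the $G_k$ are orthogonal, and $\|G_k\|^2=\|\Theta_k\|^2/\binom nk$.

Let $Y$ be a standard complex Gaussian vector in an orthonormal basis of $L^2(\bar p)$, and put $a_i=\langle\psi_i,Y\rangle$. Then $\langle\Theta_k,Y^{\otimes k}\rangle$ is the elementary symmetric polynomial $\sigma_k(a_1,\dots,a_n)$. Wick's formula gives $\mathbb E|\sigma_k|^2=k!\|\Theta_k\|^2$.

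Put $Q=\sum_i|a_i|^2$. Because $\sum_ia_i=0$ and $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$,

$$\Big|\prod_i(1+ta_i)\Big|\le e^{|t|^2Q/2}\qquad(t\in\mathbb C).$$

Cauchy's coefficient estimate on the circle $|t|^2=k/Q$ yields $|\sigma_k|^2\le(eQ/k)^k$. This also holds when $Q=0$. Since $\mathbb E|a_i|^{2k}=k!\|\psi_i\|^{2k}$, Minkowski's inequality and (7) give $\mathbb EQ^k\le k!(n/12)^k$. Using $\binom nk\ge(n/k)^k$, we conclude that

$$\|G_k\|^2\le(e/12)^k\le4^{-k}.$$

The terms with $k>d$ therefore have total $L^2$ norm at most $2^{-d}$.

The signature determines $n$ and $\bar p$. By Newton's identities, it also determines every $\Theta_k$ with $k\le d$. For two sets with the same signature, the histograms contributed by one cube are therefore within $2^{-d}$ in total variation. Summing over the cubes gives at most $\zeta/2$. Replacing $\hat p_i$ by $p'_i$ costs at most $Nm/J\le\zeta/2$, which proves the first claim.

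Only the empty set has the zero signature, so it incurs no error. Every other set has $\zeta\le\delta\varphi(A)$. Hence $|\tilde\varphi(A)-\varphi(A)|\le\delta\varphi(A)+\sum_{i\in A}r_i$ for all $A$. Taking expectations in (5) and using $y_{ij}\le z_i$ gives (6). ■

**Lemma 2.** Rounding a point $x\in\mathcal X_I$ produces a team $S$ with

$$\mathbb E\theta'(S)\le\theta'(x),\qquad\mathbb Eu(S)\ge(\gamma-2\delta)U(x).$$

*Proof:* Since $Z_N=K$, at most $K$ workers remain after step 2, so the output is a team.

*Price.* Let $n_k$ count the workers among $1,\dots,k$ in $S$. If step 3 adds none of these workers, then $n_k\le Z_k$ by step 2. Otherwise, $S$ contains all of $k+1,\dots,N$, and $n_k=K-(N-k)\le Z_k$ because every $z_i\le1$. Summation by parts gives

$$\sum_{i\in S}b_i=Kb_N+\sum_{k<N}(b_k-b_{k+1})n_k\le\sum_iz_ib_i.$$

The surcharges $\theta'_{il}-b_i$ are nonnegative and are paid only for options in $R$. Their expected sum is at most $\sum_{i,l}x_{il}(\theta'_{il}-b_i)$. This proves the price bound.

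*Overflow.* Let $F$ be the overflow event. We claim that

$$\mathbb P(F)\le\delta,\qquad\mathbb P\big(F,\ (i,l)\in R\big)\le\delta x_{il}. \tag{8}$$

If $K\le H$, then $z$ is integral and $F$ is impossible. Otherwise, an overflow can occur only at an index $k>\max I$, where $Z_k\ge H$.

Fix a worker $i$, and let $X_k$ count the sampled workers in $\{1,\dots,k\}\setminus\{i\}$. The process

$$W_k=(1-\delta)^{-X_k}e^{-\delta Z_k}$$

is a nonnegative supermartingale with $W_0=1$. Indeed, worker $k\ne i$ multiplies it in expectation by $(1+\delta z_k)e^{-\delta z_k}\le1$, and worker $i$ cannot increase it.

An overflow at $k$ implies $X_k\ge Z_k-1$. Since $-\ln(1-\delta)\ge\delta+\delta^2/2$, it also implies

$$W_k\ge(1-\delta)e^{\delta^2H/2}\ge1/\delta.$$

By the maximal inequality, the event $\{\max_kW_k\ge1/\delta\}$ has probability at most $\delta$. It is independent of worker $i$'s draw, which proves (8).

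*Quality.* For each task $j$, the set $A_j(R)$ has independent coordinates with marginals $(1-\delta)y_{ij}$. The same marginals result from mixing a maximizer in (5) with the empty set. Definition 2 therefore gives $\mathbb Eu(R)\ge\gamma(1-\delta)U(x)$.

By (8), the measure $\mathbb P(R\in\cdot\,,F)/\delta$ has mass at most one and option marginals at most $x$. Put its missing mass on the empty set. The result is a distribution whose expected quality is at most $U(x)$, by the remark after (5). Hence $\mathbb E[u(R)\mathbb I_F]\le\delta U(x)$. Finally, monotonicity gives

$$\mathbb Eu(S)\ge\mathbb Eu(R)-\mathbb E[u(R)\mathbb I_F]\ge(\gamma-2\delta)U(x).\qquad■$$

**Theorem 1.** Let $\Phi$ be admissible, let every $p_i$ lie in $\mathcal T$, and suppose that the estimates are valid. With probability at least $1-\beta$, Algorithm 1 returns a team $S$ with

$$v(S)-\theta(S)\ge\max_{S'}\big[\alpha u(S')-\theta(S')\big]-\xi.$$

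*Proof:* Let $S'$ attain the maximum, and call its value $V^*$. Consider an iteration with $S'\in\mathcal X_I$ and $\gamma-4\delta\le a\le\gamma-3\delta$. For one rounding of its solution $x$,

$$\begin{aligned}\mathbb E[v(S)-\theta(S)]&\ge\mathbb E[u(S)-\theta'(S)]&&\text{by (4)}\\&\ge(\gamma-2\delta)U(x)+2r(x)-\theta(x)&&\text{by Lemma 2}\\&\ge a\tilde U(x)+r(x)-\theta(x)&&\text{by (6)}\\&\ge a\tilde U(S')+r(S')-\theta(S')&&\text{by optimality}\\&\ge a(1-\delta)u(S')-\theta(S')\ge V^*&&\text{by (6).}\end{aligned}$$

Let $\theta_{\min}$ be the least price of a team. Then $V^*\ge-\theta_{\min}$, and every team has $v(S)-\theta(S)\le4K-\theta_{\min}\le V^*+4K$. By Markov's inequality, one rounding reaches $V^*-\xi$ with probability at least $\xi/(4K+\xi)\ge\xi/(5K)$. The repetitions reduce the failure probability to $\beta$. ■

## 4 Unknown Quality and Cost under Fairness

### 4.1 Basic Solution

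Theorem 1 loses no multiplicative factor on prices. We can therefore express both the budget and the fairness constraints through prices.

Whenever worker $i$ is hired, record its cost parameter and the grade of its first report. Let $\hat\chi_i$ and $\hat p_i$ be the empirical mean and distribution after $k_i$ hirings. Put $\Lambda=\ln(2NT^2)$ and

$$r_i=\min\Big\{1,\sqrt{(m+\Lambda)/k_i}\Big\},\qquad\hat c_{il}=\max\big\{c_{\min},\,f(|\mathcal M_{il}|)(\hat\chi_i-r_i)\big\}.$$

When $k_i=0$, take $r_i=1$, $\hat\chi_i=1$ and any $\hat p_i$. Rounding the radii up to rationals in $[0,1]$, within a factor of two, changes only constants.

For a target ratio $\lambda$, consider the following system in multipliers $\mu\in\mathbb R^N_{\ge0}$:

$$v(S)-\lambda\hat c(S)+\sum_i\mu_i\big(\mathbb I\{i\in S\}-\eta_i\big)\le0\quad\text{for all teams }S. \tag{9}$$

Suppose that the inequalities of some list of teams are infeasible. Farkas' lemma then gives a fair distribution on that list with $\mathbb Ev>\lambda\mathbb E\hat c$.

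We find such a list by approximate separation, as in [12]. We use the following property of the ellipsoid method [13]. For rational inequalities of polynomial encoding length, it makes polynomially many queries. If every query is answered with a violated inequality, then the inequalities returned are jointly infeasible.

### 4.2 Detailed Algorithm

**Algorithm 2: Fair Recruitment with Fusion**

Set $\xi=1/(KT)$. In every round:

1. Update $\hat p$, $r$ and $\hat c$.
2. For each multiple $\lambda$ of $\xi$ in $[0,1/(Kc_{\min})]$, run the ellipsoid method on (9).
   - Answer a query having a negative coordinate with its sign constraint.
   - Otherwise, call Algorithm 1 with prices $\theta_{il}=\lambda\hat c_{il}-\mu_i$ and accuracy $\xi c_{\min}/2$.
   - If the returned team violates (9), supply its inequality. If it does not, abandon this $\lambda$.
3. For the largest $\lambda$ that was not abandoned, compute the corresponding fair distribution $\mathcal D_t$ by linear programming. If there is none, use any fair distribution.
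4. Draw the team from $\mathcal D_t$.

Choose $\beta$ so that all calls in a round succeed with probability at least $1-1/T$. The distribution $\mathcal D_t$ is fair even when a call fails.

### 4.3 Performance Analysis

**Lemma 3.** Suppose that the estimates are valid, that $\hat c\le c$, and that all calls in round $t$ succeed. Then

$$\mathbb E_{\mathcal D_t}v\ge(\alpha\rho^*-2\xi)\,\mathbb E_{\mathcal D_t}\hat c.$$

*Proof:* The claim is trivial if $\alpha\rho^*\le2\xi$. Otherwise, take a grid point $\lambda\in[\alpha\rho^*-2\xi,\alpha\rho^*-\xi]$, and let $\mathcal D^*$ attain (2).

Average the guarantee of Theorem 1 over $S'\sim\mathcal D^*$. Since $\mathcal D^*$ is fair and $\mu\ge0$, the left side of (9) for the returned team is at least

$$(\alpha\rho^*-\lambda)\,\mathbb E_{\mathcal D^*}c-\xi c_{\min}/2>0.$$

Every query is thus answered with a violated inequality, and this $\lambda$ is not abandoned. ■

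**Theorem 2.** Fix an admissible rule $\Phi$, a class $\mathcal T$ and a rational $\epsilon\in(0,\gamma)$. Algorithm 2 runs in time polynomial in the input size, $B$ and $1/c_{\min}$. Conditionally on any history, it selects each worker $i$ with probability at least $\eta_i$. If every $p_i$ lies in $\mathcal T$, then

$$R_{\gamma-\epsilon}(B)=O\Big((1+\rho^*)\sqrt{NKT\,(m+\ln(NT))}\Big),$$

where $KT\le B/c_{\min}+K$ and the implied constant is absolute.

*Proof:* The running time and fairness follow from the construction.

After $k$ samples, Hoeffding's inequality bounds the probability of a total variation error above $r$ by $2^me^{-2kr^2}$. The corresponding bound for $\hat\chi_i$ is $2e^{-2kr^2}$. Take a union bound over workers and over $k\le T$. With probability at least $1-1/T$, the estimates are always valid and $c_{il}-2r_i\le\hat c_{il}\le c_{il}$.

In a round where these bounds hold and all calls succeed, Lemma 3 and (4) give

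$$\mathbb E_{\mathcal D_t}\big[\alpha\rho^*c(S)-u(S)-(4+2\rho^*)r(S)\big]\le2\xi K.$$

Each round fails these conditions with probability at most $2/T$, and the left side never exceeds $\rho^*K$. Sum over $t\le\tau$, apply (3), and allow one unit for the cancelled round. This gives

$$R_\alpha(B)\le(4+2\rho^*)\,\mathbb E\sum_{t\le\tau}r(S_t)+2\rho^*K+3.$$

A worker selected $k$ times contributes at most $3\sqrt{(m+\Lambda)k}$ to the sum. There are at most $KT$ selections in all. By Cauchy–Schwarz, the sum is at most $3\sqrt{(m+\Lambda)NKT}$. Since $K\le N$, the stated bound follows. ■

## 5 Optimality of the Ratio

### 5.1 Basic Construction

We encode a constraint system in the menus, following the design of Feige's reduction for coverage [4]. Consistent choices will reproduce a correlated set $A$ on every task, while inconsistent choices will produce $A^\perp$.

We use the hardness of Label Cover [14], [15]. An instance is a bipartite graph with a map $\pi_{ab}:[L]\to[R]$ on each edge $ab$. An edge is satisfied when its map sends the label of its left vertex $a$ to the label of its right vertex $b$. For every $\nu>0$, there are constants $L,R$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\nu$ of the edges.

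Fix rational distributions $p_1,\dots,p_k\in\mathcal T$ and a random set $A\subseteq[k]$ with a rational law. Build the following recruitment instance.

- **Workers.** For every left vertex $a$ and every $s\in[k]$, create a worker $(a,s)$ with distribution $p_s$. It has one option for each label $l\in[L]$.
- **Tasks.** Draw a right vertex $b$ with probability proportional to its degree. Independently draw uniform neighbors $a_1,\dots,a_k$ of $b$ and copies $A_1,\dots,A_R$ of $A$. Each outcome is a task, weighted by its probability.
- **Coverage.** Option $l$ of worker $(a,s)$ covers this task exactly when $a=a_s$ and $s\in A_{\pi_{ab}(l)}$.

Pad the options with tasks of weight zero so that they have the same positive size. Give every option cost one, and set $K=N$ and $\eta=0$. The instance has polynomial size because $k$, $L$ and $R$ are constants.

### 5.2 Performance Limit

**Theorem 3.** Fix an admissible $\Phi$, a class $\mathcal T$ whose rational members are dense in it, and $\epsilon>0$. There are constants $L$ and $u_0>0$ for which it is NP-hard to distinguish

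$$\max_Su(S)\ge u_0\qquad\text{from}\qquad\max_Su(S)\le(\gamma+\epsilon/2)u_0.$$

This holds with known distributions in $\mathcal T$, unit costs and no fairness requirement.

Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no policy running in time polynomial in the input size $n$ and in $B$ has $R_{\gamma+\epsilon}(B)\le\mathrm{poly}(n)B^{1-\kappa}$ on all these instances, for any fixed $\kappa>0$.

*Proof:* By Definition 2 and continuity, choose the rational data above so that

$$u_0:=\mathbb E\varphi(A)>0,\qquad\mathbb E\varphi(A^\perp)\le(\gamma+\epsilon/4)u_0.$$

Take $\nu=\epsilon u_0/(4k^2)$.

A team amounts to $k$ labelings $\ell_1,\dots,\ell_k$ of the left vertices. For a random task, put $r_s=\pi_{a_sb}(\ell_s(a_s))$. The task receives one report from $p_s$ exactly when $s\in A_{r_s}$, and it receives no other reports.

Suppose that the instance is satisfiable, and use a satisfying labeling for every $\ell_s$. All the $r_s$ then equal the label of $b$. The set of reporting indices has the law of $A$, so the team has value $u_0$.

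Now suppose that every labeling satisfies at most a fraction $\nu$ of the edges. Fix any team and two indices $s\ne s'$. Label the left side by $\ell_s$. Label each right vertex by projecting the $\ell_{s'}$-label of a random neighbor. The expected satisfied fraction is exactly $\mathbb P(r_s=r_{s'})$, so this probability is at most $\nu$.

The $r_s$ are therefore all distinct with probability at least $1-k^2\nu$. Conditionally on any choice of vertices for which they are distinct, the events $\{s\in A_{r_s}\}$ involve independent copies of $A$. The set of reporting indices then has the law of $A^\perp$. Hence

$$u(S)\le\mathbb E\varphi(A^\perp)+k^2\nu\le(\gamma+\epsilon/2)u_0.$$

For the final claim, run the supposed policy with $B=KT'$. Choose $T'$ polynomially large, so that its regret is at most $\epsilon u_0T'/4$. On a satisfiable instance, the team of a uniformly chosen completed round has expected value at least $(\gamma+3\epsilon/4)u_0$. With probability bounded below by a constant, its value exceeds $(\gamma+2\epsilon/3)u_0$. We can compute this value exactly, and no such team exists in the other case. Thus $\mathrm{NP}=\mathrm{RP}$. ■

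## 6 Performance Evaluation

Theorems 2 and 3 reduce the evaluation of a fusion rule to a probability question about one task. We answer that question analytically for three rules.

### 6.1 Bayes-Optimal Voting

Each task has a hidden uniform binary state. Grade $g$ has a rational quality $q_g\in(0,1]$. A report of that grade is correct with probability $(1+q_g)/2$ in either state, independently of the other reports.

Measure completion quality as $\mathbb P(\text{right})-\mathbb P(\text{wrong})$. Following the best report then gives the largest reported $q_g$, which is the rule of [1]. The optimal decision is weighted majority with weights $\ln\frac{1+q_g}{1-q_g}$. Its quality $\Phi_{\rm B}$ is admissible, since it can be computed by enumerating the number of correct votes of each grade.

For this rule, $\varphi(A)=\mathrm{TV}(P_A,Q_A)$, where $P_A$ and $Q_A$ are the joint laws of the grades and votes in the two states. We analyze it through the Hellinger transform

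$$h_{P,Q}(\omega)=\sum_{x:\,P(x)Q(x)>0}\sqrt{P(x)Q(x)}\;e^{\mathrm i\omega\ln(P(x)/Q(x))}.$$

This transform multiplies over independent observations. It is, up to scaling, the Fourier transform of the measure used by Kontorovich [16].

**Lemma 4.** Let $\omega$ be Cauchy distributed with scale $1/2$. For distributions on a finite set, $\mathrm{TV}(P,Q)=\mathbb E_\omega[1-h_{P,Q}(\omega)]$.

*Proof:* We have $\mathbb Ee^{\mathrm i\omega y}=e^{-|y|/2}$ and $\sqrt{ab}\,e^{-|\ln(a/b)|/2}=\min(a,b)$. Thus $\mathbb Eh_{P,Q}=\sum_x\min(P(x),Q(x))=1-\mathrm{TV}(P,Q)$. ■

Worker $i$ has the real transform

$$h_i(\omega)=\sum_{g:\,q_g<1}p_{ig}\sqrt{1-q_g^2}\,\cos\Big(\omega\ln\frac{1+q_g}{1-q_g}\Big)\in[-1,1].$$

Therefore

$$\varphi(A)=\mathbb E_\omega\Big[1-\prod_{i\in A}h_i(\omega)\Big]. \tag{10}$$

If the $h_i$ were nonnegative, this would be a coverage function. Their signs cause the failure of submodularity. The next lemma controls them by a parity argument.

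**Lemma 5.** For any numbers $h_i\in[-1,1]$ and any random subset $A$ of a finite set,

$$\mathbb E\prod_{i\in A^\perp}h_i\le\exp\Big(\mathbb E\prod_{i\in A}h_i-1\Big).$$

*Proof:* Mark each member $i$ of $A$ independently with probability $(1-h_i)/2$. Let $Z$ be the marked set, and put $s_i=\mathbb P(i\in Z)$. Then

$$\mathbb E\prod_{i\in A}h_i=1-2\,\mathbb P(|Z|\text{ is odd}),\qquad\mathbb E\prod_{i\in A^\perp}h_i=\prod_i(1-2s_i).$$

If the last product is nonpositive, the claim holds. Otherwise, the set $W=\{i:s_i>1/2\}$ has even size. An odd set $Z$ must differ from $W$, so

$$\mathbb P(|Z|\text{ is odd})\le\mathbb E|Z\triangle W|=\sum_i\min(s_i,1-s_i).$$

It follows that

$$\prod_i(1-2s_i)=\prod_i\big(1-2\min(s_i,1-s_i)\big)\le e^{-2\mathbb P(|Z|\text{ is odd})}.\qquad■$$

**Theorem 4.** For the voting model above and every class $\mathcal T$,

$$\gamma(\Phi_{\rm B},\mathcal T)\ge1-1/e.$$

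Equality holds if $\mathcal T$ permits a worker who never errs. If $\mathcal T$ permits a worker of any constant quality, then $\gamma<0.674$.

*Proof:* Fix a random set $A$. Consider the experiment that draws $A$ independently of the state, and reveals it together with its members' grades and votes. Its transform is $\bar h=\mathbb E_A\prod_{i\in A}h_i$, and its total variation distance is $\mathbb E\varphi(A)$.

Observing $n\ge1$ conditionally independent copies of this experiment cannot decrease that distance. Lemma 4 therefore gives $\mathbb E_\omega[1-\bar h^n]\ge\mathbb E\varphi(A)$. By (10) and Lemma 5,

$$\mathbb E\varphi(A^\perp)\ge\mathbb E_\omega\big[1-e^{\bar h-1}\big]=\sum_{n\ge1}\frac{e^{-1}}{n!}\,\mathbb E_\omega[1-\bar h^n]\ge(1-e^{-1})\,\mathbb E\varphi(A).$$

For the upper bounds, let $A$ be one uniformly chosen worker among $k$ workers of constant quality $q$. Then $\mathbb E\varphi(A)=q$, and $|A^\perp|$ converges to a Poisson variable of mean one as $k\to\infty$. For $q=1$, the ratio in (1) tends to $1-1/e$.

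For general $q$, both $2n+1$ and $2n+2$ votes have quality

$$a_n\int_0^q(1-s^2)^n\,ds\le a_nq,\qquad a_n=(2n+1)\binom{2n}n4^{-n}.$$

This follows by differentiating the binomial tail. Hence

$$\gamma\le e^{-1}\sum_{n\ge0}a_n\Big(\frac1{(2n+1)!}+\frac1{(2n+2)!}\Big)=0.6736\ldots\qquad■$$

### 6.2 Two Other Rules

**The best-report rule.** For the rule of [1] on finitely many positive rational qualities, $\varphi$ is monotone and submodular. Such functions satisfy $\mathbb E\varphi(A^\perp)\ge(1-1/e)\mathbb E\varphi(A)$ [8], [17]. The singleton example above gives equality whenever $\mathcal T$ permits a worker of constant quality. The optimal ratio for this rule is then $1-1/e$, including the budget and fairness constraints.

**The confirmation rule.** Suppose that one report is worth a rational $a\in(0,1/4]$, while two or more are worth $1$. Then $\gamma=2a$, by the following argument.

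Two workers who appear together with probability $y\to0$ show that $\gamma\le2a$. Conversely, any random set has $\mathbb E\varphi(A)\le\lambda/2$, where $\lambda=\min(\mathbb E|A|,2)$. Thin $A^\perp$ independently so that its size $X$ has mean $\lambda$. Conditioning on its first two members gives $\mathbb E[X;X\ge2]\le(2+\lambda)\mathbb P(X\ge2)$. Therefore

$$\lambda\le\mathbb P(X=1)+4\,\mathbb P(X\ge2)\le\mathbb E\varphi(A^\perp)/a,$$

which proves $\gamma\ge2a$. In particular, every rational number in $(0,1/2]$ is the exact threshold of some fusion rule.

## 7 Related Work

The recruitment model comes from Gao et al. [1]. They use the best-report rule, measure regret against a greedy benchmark, and evaluate their fairness algorithm by simulation. Li, Liu and Ji [18] study minimum selection fractions in combinatorial bandits and ask for efficient algorithms with nonlinear rewards. General rewards are treated by Chen et al. [2], and with near-optimal regret by Hu and Ghuge [3], given an offline oracle. Our confidence-bound argument is standard, and we have not optimized its regret term. Our contribution is the oracle and the proof that its ratio is optimal.

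The closest results concern coverage. Feige [4] proves the $1-1/e$ threshold for maximum coverage. Barman et al. [5] treat multi-coverage, and Dudycz et al. [6] treat a family of approval-voting objectives. Barman, Fawzi and Fermé [7] identify a Poisson ratio as the threshold for concave, sublinear functions of the coverage count. Our characterization removes concavity and allows heterogeneous random reports. Its lower bound uses menus, whereas theirs do not need them.

The correlation gap and the relaxation (5) come from [8], [17]. For submodular objectives, Sviridenko, Vondrák and Ward [19] already obtain a factor of essentially $1-1/e$ while preserving a linear term. Guessing expensive elements and thinning the rest is familiar from knapsack constraints [20]. Lemma 2 uses this idea to obtain an exact team size under monotonicity alone.

Selecting voters to maximize Bayesian accuracy is known to be NP-hard [21]. Work on sensor selection has used substitute criteria such as the Kullback–Leibler and Chernoff distances [22], or weak submodularity [23]. Recent papers compare the total variation distance of product measures with simpler quantities, up to absolute constants [16], [24]. Theorem 4 gives a sharp comparison between correlated and independent selection for symmetric votes.

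## 8 Conclusion & Future Work

For every admissible fusion rule, the correlation gap can be approached in polynomial time under a budget, an exact team size, fairness constraints and unknown parameters. For rational distributions and sufficiently large menus, it cannot be exceeded unless $\mathrm{NP}=\mathrm{RP}$. For optimal voting with symmetric errors, the worst-case value of this threshold is $1-1/e$.

Three questions remain. The first is the threshold for short menus, especially $L=1$. The second is whether the running time can be made practical. The third is the exact gap of optimal voting when every worker's quality is at most a given $q<1$. When a worker of constant quality is permitted, Theorem 4 places it between $0.632$ and $0.674$.
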